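\documentclass[12pt]{article}

\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\sgn}{\operatorname{sgn}}

\title{A Product Potential for Two-Player\\
Strictly Supermodular Games with Rank-One Payoffs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Why do rank-one payoffs rule out better response cycles? Golden (2026)
proves that a finite, two-player, strictly supermodular game has no such
cycle when both payoff matrices have rank one, by following a hypothetical
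cycle through four sign quadrants. We prove the same theorem in a few lines
and without a case analysis. The two payoffs can be written as
$f_1(a)g_1(b)$ and $f_2(a)g_2(b)$ with all four factors strictly
increasing, and then every improving move raises the single number
$f_2(a)g_1(b)$. This product is in fact an ordinal potential. A second
short argument shows that a finite, two-player, strictly supermodular game
has an ordinal potential even when only one of its payoff matrices has rank
one.
\end{abstract}

%----------------------------------------------------------------------
\section{Introduction}
\label{sec:intro}
%----------------------------------------------------------------------

A basic question about a finite game is whether a sequence of profitable
unilateral deviations can lead back to its starting point. The question
bears on equilibrium selection in global games
\citep{carlsson1993,frankel2003}, where \citet{veiel2025} ties failures of
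limit uniqueness to certain \emph{better response cycles} (BRCs).

\citet{golden2026} finds a condition on payoffs that excludes all such
cycles. The main theorem of that paper, Theorem~3.9, says that a finite,
two-player, strictly supermodular game has no BRC if each payoff matrix has
rank one. Its proof, the only one we know of, takes four lemmas, two
propositions, and a closing argument in four steps. It divides the action
grid into sign quadrants, works out the possible transitions, identifies two
absorbing regions, and deals separately with profiles where a factor
vanishes.

\medskip
\noindent\textbf{This paper.} We replace the study of paths by one formula.
A rank-one payoff is a function of the player's own action times a function
of the opponent's action. Take from each player the factor that depends on
the opponent, and multiply these two factors. Once signs are normalized,
strict supermodularity makes this product rise whenever either player
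improves. No profile can therefore be visited twice.

\medskip
\noindent\textbf{Contributions.} There are two, both for finite,
two-player, strictly supermodular games.

\emph{First}, we give the short proof of Golden's theorem
(Theorem~\ref{thm:main}), under the original hypotheses and from the
definitions alone. It produces an explicit ordinal potential, whereas the
original argument yields the existence of a generalized ordinal potential.

\emph{Second}, we show that it is enough for one payoff matrix to have rank
one (Theorem~\ref{thm:one}). The other may have any rank. The proof of
Golden's theorem does not use this extension.

\medskip
\noindent\textbf{Unconditional and conditional results.} Our results on
cycles and potentials rely on no outside theorem. Golden's further step
from the absence of cycles to limit uniqueness is conditional on Veiel's
characterization, and we leave that step as it is
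(Remark~\ref{rem:selection}).

\medskip
\noindent\textbf{Related literature.} The closest work is
\citet{golden2026}. The normalization to increasing factors and the
factorization of payoff differences come from Lemmas~3.1 and~3.2 there, and
we derive both again below. Our addition is the product potential, which
makes the rest of that proof unnecessary.

Ordinal potentials, and their use in excluding improvement cycles, are due
to \citet{monderer1996}, whose opening Cournot example also has a potential
of product form. \citet{morris2004} compare games with identical-interest
games through positively proportional payoff differences, and our proof is a
comparison of that kind. Products of the players' actions also appear in the
pseudo-potentials of \citet{dubey2006} for games of strategic complements or
substitutes. Those functions track best responses rather than all
improvements. \citet{berger2007} studies improvement paths in
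quasi-supermodular games in connection with fictitious play, under
restrictions such as small action sets instead of low rank.

\medskip
\noindent\textbf{Outline.} Section~\ref{sec:model} fixes the definitions.
Section~\ref{sec:main} proves Golden's theorem.
Section~\ref{sec:sharp} weakens the rank hypothesis and shows where the
weakening must stop. Section~\ref{sec:discussion} closes with a summary and
two questions.

%----------------------------------------------------------------------
\section{Model}
\label{sec:model}
%----------------------------------------------------------------------

\subsection{Actions and payoffs}

Player~1 chooses $a\in A_1=\{1,\dots,N_1\}$ and player~2 chooses
$b\in A_2=\{1,\dots,N_2\}$, where $N_1,N_2\ge 2$. Player~$i$ receives
$\pi_i(a,b)$, the $(a,b)$ entry of a real matrix $\Pi_i$. If $\Pi_i$ has
rank one, it is a column times a row, so $\pi_i(a,b)=f_i(a)g_i(b)$ for some
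$f_i\colon A_1\to\R$ and $g_i\colon A_2\to\R$. These factors may vanish at
some actions and may change sign.

\begin{definition}[Strict supermodularity]
\label{def:super}
The game is \emph{strictly supermodular} if, for $i=1,2$ and all $a<N_1$
and $b<N_2$,
\begin{equation}
\label{eq:super}
\pi_i(a+1,b+1)-\pi_i(a,b+1)\;>\;\pi_i(a+1,b)-\pi_i(a,b).
\end{equation}
\end{definition}

This is exactly the condition that \citet[Definition~2.1]{golden2026} calls
supermodularity.

\subsection{Cycles and potentials}

\begin{definition}[Cycles]
An \emph{improving move} changes the action of one player and strictly
raises that player's payoff. An \emph{improvement cycle} is a nonempty
finite sequence of successive improving moves that ends at the profile where
it began. A \emph{better response cycle} is an improvement cycle of length
at least four in which the players move in turn.
\end{definition}

\begin{definition}[Ordinal potential]
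A function $P\colon A_1\times A_2\to\R$ is an \emph{ordinal potential} if,
whenever one player changes her action, the change in $P$ has the same sign
(positive, negative, or zero) as the change in her payoff. It is a
\emph{generalized ordinal potential} if it meets the weaker requirement that
every improving move strictly raises $P$.
\end{definition}

%----------------------------------------------------------------------
\section{Main result: a product of two factors is a potential}
\label{sec:main}
%----------------------------------------------------------------------

We first fix the signs of the factors and then write down the potential.

\subsection{The factors can be taken increasing}

\begin{lemma}[Increasing factors]
\label{lem:increasing}
If $\Pi_i$ has rank one and satisfies~\eqref{eq:super}, then
$\pi_i(a,b)=f_i(a)g_i(b)$ for some strictly increasing $f_i$ and $g_i$.
\end{lemma}

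\begin{proof}
For any factorization, \eqref{eq:super} says that
$[f_i(a+1)-f_i(a)]\,[g_i(b+1)-g_i(b)]>0$ for all $a<N_1$ and $b<N_2$. So all
increments of $f_i$ and $g_i$ share one nonzero sign. If it is negative,
use $(-f_i,-g_i)$ instead.
\end{proof}

\subsection{The main theorem}

\begin{theorem}[Golden's theorem, with an explicit potential]
\label{thm:main}
Consider a finite, two-player, strictly supermodular game whose payoff
matrices both have rank one, with factors chosen as in
Lemma~\ref{lem:increasing}. Then
\[
P(a,b):=f_2(a)\,g_1(b)
\]
is an ordinal potential. The game has no improvement cycle, and in
particular no better response cycle.
\end{theorem}

\begin{proof}
When player~1 moves from $a$ to $a'$ against $b$, her payoff and $P$ change
by
\[
[f_1(a')-f_1(a)]\,g_1(b)
\qquad\text{and}\qquad
[f_2(a')-f_2(a)]\,g_1(b).
\]
When player~2 moves from $b$ to $b'$ against $a$, her payoff and $P$ change
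by
\[
f_2(a)\,[g_2(b')-g_2(b)]
\qquad\text{and}\qquad
f_2(a)\,[g_1(b')-g_1(b)].
\]
In each display the two brackets have the same sign, because all four
factors are strictly increasing. Hence $P$ is an ordinal potential. It rises
strictly at each improving move, so a sequence of such moves cannot return
to its starting profile.
\end{proof}

In words, label the actions by $x=f_2(a)$ and $y=g_1(b)$. Each player then
ranks her own actions just as she would if both were paid $xy$. A vanishing
factor needs no separate treatment: if $g_1(b)=0$, for instance, both
changes in the first display are zero.

\subsection{Consequences for subgames and selection}

\begin{corollary}[Potentials on subgames]
\label{cor:sub}
Under the hypotheses of Theorem~\ref{thm:main}, the game restricted to any
nonempty $B_1\times B_2\subseteq A_1\times A_2$ has an ordinal potential,
and hence a generalized ordinal potential.
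\end{corollary}

\begin{proof}
Restrict $P$ to $B_1\times B_2$.
\end{proof}

This recovers Corollary~3.10 of \citet{golden2026}. The derivation there
needs a reduction from arbitrary cycles to alternating ones, as well as the
Monderer--Shapley existence theorem for generalized ordinal potentials.
With $P$ in hand, neither is required.

\begin{remark}[Limit uniqueness]
\label{rem:selection}
As reported by \citet{golden2026}, Theorem~4.1 of \citet{veiel2025} concerns
two-player quasi-concave supermodular games under a class of symmetric
noise. It equates limit uniqueness with the absence of risk-dominant BRCs
from best-reply closed sets. Golden's Corollary~3.11 applies it to rank-one
games in that class, using only the fact that they have no BRC.
Theorem~\ref{thm:main} supplies this fact, so the deduction is unchanged.
We have not checked Veiel's theorem, and none of our proofs uses it.
\end{remark}

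%----------------------------------------------------------------------
\section{Sharpness: one rank-one matrix is enough}
\label{sec:sharp}
%----------------------------------------------------------------------

The product $P$ draws on both factorizations. When only player~1's payoff
factors, a potential can be built from player~2's payoff instead.
Subtracting a function of $a$ from $\pi_2$ does not affect player~2's
comparisons, and we can choose that function so as to match player~1's.

\subsection{A potential when the other rank is arbitrary}

\begin{theorem}[One rank-one player]
\label{thm:one}
A finite, two-player, strictly supermodular game in which at least one
payoff matrix has rank one has an ordinal potential, and hence no
improvement cycle.
\end{theorem}

\begin{proof}
Condition~\eqref{eq:super} is unchanged when the players exchange roles, so
assume that $\Pi_1$ has rank one. By Lemma~\ref{lem:increasing},
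$\pi_1(a,b)=f_1(a)g_1(b)$ with both factors strictly increasing.

For $1\le k<N_1$, put $d_k(b):=\pi_2(k+1,b)-\pi_2(k,b)$, which is strictly
increasing in $b$ by~\eqref{eq:super}. The points $(g_1(b),d_k(b))$,
$b\in A_2$, thus increase strictly in both coordinates. They lie on the
graph of a strictly increasing function $\varphi_k\colon\R\to\R$: join
consecutive points by segments and continue with slope one at both ends.
With $c_k:=\varphi_k(0)$ we get
\begin{equation}
\label{eq:sign}
\sgn\bigl(d_k(b)-c_k\bigr)
=\sgn\bigl(\varphi_k(g_1(b))-\varphi_k(0)\bigr)
=\sgn g_1(b)
\qquad\text{for all } b\in A_2.
\end{equation}
Define
\[
Q(a,b):=\pi_2(a,b)-\sum_{k=1}^{a-1}c_k .
\]
A move by player~2 changes $Q$ and $\pi_2$ by the same amount. For player~1
and $a<a'$,
\[
Q(a',b)-Q(a,b)=\sum_{k=a}^{a'-1}\bigl(d_k(b)-c_k\bigr).
\]
By~\eqref{eq:sign}, this sum has the sign of $g_1(b)$, and so does
$\pi_1(a',b)-\pi_1(a,b)=[f_1(a')-f_1(a)]\,g_1(b)$. Reversing the move
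negates both differences. Thus $Q$ is an ordinal potential. Since it rises
strictly at each improving move, there is no improvement cycle.
\end{proof}

\subsection{Two rank-two matrices allow a cycle}

\citet[Example~4.4]{golden2026} shows that a strictly supermodular game can
have a BRC when both matrices have rank two. The next example carries the
same cycle, with integer payoffs that can be checked by hand.

\begin{example}[An integer version of Golden's example]
\label{ex:cycle}
Let
\[
\Pi_1=\begin{pmatrix} 3&2&1\\ 0&0&0\\ -1&3&4\end{pmatrix},
\qquad \Pi_2=\Pi_1^{\top}.
\]
The two nonzero rows of $\Pi_1$ are not proportional, so both matrices have
rank two. The differences of consecutive rows of $\Pi_1$ are $(-3,-2,-1)$
and $(-1,3,4)$. Both are strictly increasing, so $\Pi_1$
satisfies~\eqref{eq:super}, and therefore so does its transpose. Along
\[
(3,1)\to(2,1)\to(2,3)\to(1,3)\to(1,2)\to(3,2)\to(3,1)
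\]
the players move in turn, starting with player~1. The mover's payoff changes
at the six steps are $-1\to0$, $2\to3$, $0\to1$, $-1\to0$, $2\to3$, and
$0\to1$. The sequence is therefore a BRC.
\end{example}

%----------------------------------------------------------------------
\section{Discussion}
\label{sec:discussion}
%----------------------------------------------------------------------

\subsection{Summary}

In a finite, two-player, strictly supermodular game with two rank-one payoff
matrices, every improving move raises $f_2(a)g_1(b)$, where the factors are
normalized to be increasing. This observation proves Golden's theorem in
full. Theorem~\ref{thm:one} and Example~\ref{ex:cycle} locate the boundary
among finite, two-player, strictly supermodular games: a cycle requires
\emph{both} matrices to have rank at least two, and it can occur when both
have rank exactly two.

\subsection{Open questions}

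We leave two questions unanswered. First, when both matrices have rank two,
is there a simple condition on the factors that decides whether a strictly
supermodular game has an ordinal potential? Second, both of our
constructions use the fact that each player has a single opponent. Which
supermodular games with three or more players and multiplicatively separable
payoffs are free of improvement cycles?

\end{document}
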